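# Universally Consistent Offline Reinforcement Learning with Single-Policy Concentrability, and the Exact Price of Unknown Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for offline reinforcement learning (RL) pair a coverage assumption with a structural one, such as continuity, realizability or Bellman completeness. In supervised learning, Stone's theorem shows that consistency needs no structure at all. We determine when the same is true in offline RL. Given only a bound on the concentrability of a comparator policy, one convex program followed by weighted maximum likelihood almost surely matches that policy in the limit. This holds in every discounted Markov decision process with Borel states and countably many actions, and for general actions if the behavior policy has a density. The proof builds on the semi-strong convexity of Zhu and Zhang (2023), which makes importance weights converge even when value functions do not. We also show that the learner must be told the coverage. If concentrability is finite but unknown, the best achievable asymptotic suboptimality over countable action spaces is exactly $1/e$ of the value range. Finally, a bound on the tails of the density ratio permits consistency if and only if it implies uniform integrability.

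## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy using only transitions logged in advance. For large state spaces, its theory rests on two kinds of assumption. *Coverage* assumptions ask that the data visit the places where a good policy goes. *Structural* assumptions ask that the dynamics be continuous, or that certain value functions lie in a given class.

In supervised learning, structure only governs the speed of learning: Stone (1977) proved that a single rule attains the Bayes risk under every distribution. An analogue for offline RL is desirable, since rewards and dynamics are often discontinuous and realizability is hard to check.

Existing methods stop short of it. Analyses based on discretization need continuity and exploratory data (Ormoneit and Sen, 2002; Kara et al., 2023). Analyses of regularized linear programs need coverage of one policy only, but assume realizability (Zhan et al., 2022; Zhu and Zhang, 2023). Letting their function classes grow is not enough. A fixed regularization strength $\alpha$ leaves a bias, while their bounds allow $\alpha\to0$ only if the approximation error vanishes faster, and that error has no universal rate. This leads to the following question:

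> *Is coverage alone enough for offline RL to be consistent in every Markov decision process, and what must the learner know about that coverage?*

We answer both parts.

1. **A coverage bound suffices** (Theorem 1). Given a budget $C$, our algorithm asymptotically matches every policy whose concentrability is within the budget. Rewards and dynamics are only assumed measurable, and the behavior policy is unknown.
2. **Finite but unknown coverage does not** (Theorem 2). We characterize the achievable guarantees, and the optimal additive loss is $1/e$.
3. **Uniform integrability is the dividing line** (Theorem 3).

Our starting point is the analysis by Zhu and Zhang (2023) of the algorithm of Ma et al. (2022). They observe that the $\chi^2$-regularized dual objective is *semi-strongly convex*. Its excess value controls the positive part of the advantage, which is the importance weight, although it does not control the value function. We use this to replace realizability by a Cauchy argument, and we let the budget choose $\alpha$. When the budget does not bind, $\alpha$ may vanish and the curvature disappears. We handle that case with a new contiguity argument.

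### 1.1 Related Work

**Consistency in continuous state spaces.** Kernel, nearest-neighbor and fitted value methods have been analyzed under smoothness or small inherent Bellman error, with exploratory data (Ormoneit and Sen, 2002; Munos and Szepesvári, 2008; Shah and Xie, 2018). The most general results we know assume a weakly continuous kernel and a continuous cost (Saldi et al., 2017; Kara et al., 2023). Kara et al. learn from one exploratory trajectory. We use independent transitions, but need neither continuity nor exploration. Blanchard et al. (2023) study universal consistency for *online* contextual bandits.

**Offline RL with partial coverage.** Liu et al. (2020), Xie et al. (2021) and Zhan et al. (2022) compete with the best covered policy under conditions on function classes. Zhan et al. use strong concavity of the regularized primal and allow misspecification, but their error terms grow as $\alpha\to0$. The lower bounds of Foster et al. (2022) and Liu et al. (2026) concern uniform sample complexity. Ours hold on a fixed instance as the sample grows.

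**Adapting to unknown coverage.** Pessimism needs no coverage bound in tabular problems (Rashidinejad et al., 2021), or in contextual bandits with known propensities (Jin et al., 2022). Jin et al. point to a tradeoff between knowing the behavior policy and assuming structure. We quantify the cost of having neither. The closest negative result is that of Lee et al. (2022), who rule out a finite-sample oracle inequality balancing approximation, complexity and coverage over nested linear classes. Their result does not exclude consistency.

**Techniques.** Strict convexity has been used to obtain strong convergence in moment problems (Borwein and Lewis, 1991) and for invariant densities (Bose and Murray, 2007). Our choice of $\alpha$ resembles the square-root lasso (Belloni et al., 2011). Freedman (1965) used Baire category to prove inconsistency. The game to which we reduce Theorem 2, and its value $1/e$, come from robust pricing (Bergemann and Schlag, 2008).

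## 2 Preliminaries

**Basic notations.** For a finite signed measure $\nu$, write $\nu[h]=\int h\,d\nu$. Let $\|\nu\|$ be its total variation norm and $\nu^+$ its positive part. For a measure $d$ on $\mathcal S\times\mathcal A$, let $d_{\mathcal S}$ be its state marginal. For a real $y$, let $y_+=\max\{y,0\}$. We set $0/0=0$.

**Markov decision process.** The spaces $\mathcal S$ and $\mathcal A$ are standard Borel, and the discount $\gamma\in[0,1)$ is known. Put $H=1/(1-\gamma)$. The transition kernel $P$, the initial law $\rho$ and the reward kernel are arbitrary. Rewards lie in $[0,1]$ and have mean $r(s,a)$. Goal-conditioned problems are included by appending the goal to the state.

Policies may be randomized and history dependent. The occupancy and value of $\pi$ are
$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t),\qquad J(\pi)=d^\pi[r]\in[0,1].$$
Let $J^*=\sup_\pi J(\pi)$. We write $dP=\int P(\cdot|s,a)\,d(ds,da)$ and $A_V=r+\gamma PV-V$.

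**Offline RL.** The learner sees the first $N$ terms of two i.i.d. sequences. One consists of transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, and the other of initial states drawn from $\rho$. It outputs a policy $\hat\pi_N$, measurably and possibly at random. An *instance* is an MDP together with a law $\mu$ satisfying Assumption 1. A learner is *consistent* on an instance if $\mathbb EJ(\hat\pi_N)\to J^*$.

**Assumption 1 (Dominated behavior policy).** For a known probability measure $\lambda$ on $\mathcal A$ and an unknown density $b$, we have $\mu=b\cdot(\mu_{\mathcal S}\otimes\lambda)$.

**Remark 1.** For countable $\mathcal A$ we take $\lambda$ with full support, and the assumption is vacuous. In general it cannot be dropped. Let $\gamma=0$ and $\mathcal S=\mathcal A=[0,1]$, with $\rho$ uniform. Let $\phi$ be a Brownian path modulo one, let $r(s,a)=\mathbb 1\{a=\phi(s)\}$, and let the data follow the optimal policy $\phi$. Given the data, $\phi(s)$ is atomless for almost every $s$. Every learner therefore earns zero for almost every $\phi$.

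**Function approximation.** Fix nested finite Borel partitions $\mathcal S_N$ and $\mathcal A_N$ that generate the Borel sets and satisfy $|\mathcal S_N|^2|\mathcal A_N|/N\to0$. Such partitions always exist, and they do not depend on the instance. We denote state cells by $c$, action cells by $k$, and their products by $z=c\times k$.

**Offline data coverage.** Fix a strictly convex $C^1$ function $f$ on $[0,\infty)$ with $f(0)=f'(0)=0$ and $f(t)/t\to\infty$. Its conjugate $f_*(y)=\sup_{t\ge0}\{ty-f(t)\}$ has derivative $f_*'(y)=(f')^{-1}(y_+)$. The main example is $f(t)=t^2/2$, for which $f_*(y)=y_+^2/2$. For a weight $w\ge0$, put $D(w)=\mu[f(w)]$.

**Definition 1 (Single-policy concentrability).** Let $C^\pi=D(w)$ if $d^\pi=w\mu$, and $C^\pi=\infty$ if $d^\pi\not\ll\mu$. An instance is *covered* if some optimal policy satisfies $d^{\pi^*}\le B\mu$ for a finite $B$.

The usual condition $d^\pi\le B\mu$ implies $C^\pi\le f(B)/B$.

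## 3 Algorithms

For a finite measure $d\ge0$, define its flow residual and violation by
$$\Delta(d)=d_{\mathcal S}-(1-\gamma)\rho-\gamma\,dP,\qquad \mathrm{viol}(d)=\|\Delta(d)^+\|.$$
Occupancies have $\Delta(d)=0$. We call $d$ a *subflow* if $\Delta(d)\le0$, which allows mass to be abandoned where coverage ends. Our target is
$$v(C)=\sup\{\mu[wr]:\ w\ge0,\ \Delta(w\mu)\le0,\ D(w)\le C\}.\tag{1}$$
Let $v(\infty)$ be the same supremum over $w\in L^1(\mu)$, without the last constraint.

**Proposition 3.1 (Repairing a flow).** If $d=d_{\mathcal S}\otimes\pi$, there is a subflow $d'$ with $d'\le d$, $d'\le d^\pi$ and $\|d-d'\|\le H\,\mathrm{viol}(d)$. In particular, $J(\pi)\ge d[r]-H\,\mathrm{viol}(d)$.

**Proposition 3.2 (The target value).** The function $v$ is concave and nondecreasing, and $v(C)\to v(\infty)$ as $C\to\infty$. If $0\le w\mu\le d^\pi$ and $D(w)\le C$, then $v(C)\ge J(\pi)-H\|d^\pi-w\mu\|$.

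Fix $C>0$. The dual objective of (1) is
$$L(V,\alpha)=(1-\gamma)\rho[V]+\alpha C+\alpha\,\mu[f_*(A_V/\alpha)].$$
For $t\ge0$, let $F(t,y)=f(t)+f_*(y)-ty$. This is nonnegative, and it vanishes only at $t=f_*'(y)$.

**Proposition 3.3 (Dual form).**

(a) For bounded $V$, $\alpha>0$ and $D(w)<\infty$,
$$L(V,\alpha)-\mu[wr]=\alpha\,\mu[F(w,A_V/\alpha)]+\alpha\,(C-D(w))-\Delta(w\mu)[V].\tag{2}$$

(b) If $v(C)<v(\infty)$, there is $\alpha>0$ such that $\inf_{0\le V\le H}L(V,\alpha)\le v(C)$.

The three propositions are proved in Appendix A. For quadratic $f$ we have $F(t,y)\ge\frac12(t-y_+)^2$, so the gap in (2) controls the distance from $w$ to $(A_V)_+/\alpha$. This is the semi-strong convexity of Zhu and Zhang (2023), in a form that needs neither a minimizing $V$ nor an exactly feasible $w$.

### 3.1 $V$-Learning

Let $\hat\mu(z)$, $\hat P(c'|z)$, $\hat r(z)$ and $\hat\rho(c)$ be the empirical cell frequencies and mean rewards. Define $\hat P$ and $\hat r$ arbitrarily on unobserved cells. These quantities form a finite *empirical model*, in which we write $\hat A_V$, $\hat\Delta$, $\hat D$ and $\hat L$.

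> **Algorithm 1: $V$-learning with budget $C$**
>
> 1. Let $(\hat V,\hat\alpha)$ minimize $\hat L(V,\alpha)$ over $V\in[0,\infty)^{\mathcal S_N}$ and $\alpha\ge1/N$. Break ties by least Euclidean norm.
> 2. Set $\hat w(z)=f_*'(\hat A_{\hat V}(z)/\hat\alpha)$ and $x(z)=\hat w(z)\hat\mu(z)$.
> 3. Output $x$ and $\hat v_N(C)=\sum_zx(z)\hat r(z)$.

The objective is jointly convex in $(V,\alpha)$.

### 3.2 Policy Learning

We maximize the $\hat w$-weighted log-likelihood over policies whose $\lambda$-density is constant on cells. The solution is explicit.

> **Algorithm 2: Policy learning**
>
> 1. Set $x(c)=\sum_kx(c\times k)$.
> 2. For $s\in c$, output $\hat\pi_N^C(\cdot|s)=\sum_k\frac{x(c\times k)}{x(c)}\lambda(\cdot|k)$. If $x(c)=0$, use $\lambda$.

### 3.3 Learning without a Budget

When no budget is known, we draw a target value at random and use the smallest budget that appears to reach it. Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$. Suppose that
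$$\int_{(0,1]}\frac{dg(\tau)}{\tau}\le1.\tag{3}$$

> **Algorithm 3: Randomized target**
>
> 1. Run Algorithms 1 and 2 for $C=1,\dots,N$.
> 2. Let $C_N(\tau)$ be the least such $C$ with $\hat v_N(C)>\tau$, or $N$ if there is none.
> 3. Output the policy that draws $\tau$ once from $dg(\tau)/\tau$ and then follows $\hat\pi_N^{C_N(\tau)}$. With any remaining probability it follows $\hat\pi_N^1$.

## 4 Theoretical Guarantees

We analyze the two steps in Sections 4.1 and 4.2, and state the main results in Sections 4.3 and 4.4. Lemmas 1–3 hold on one event of probability one, simultaneously for all $C>0$. We drop the superscript $C$ when it is fixed.

### 4.1 Analysis of $V$-Learning

We lift the output to the original space through
$$w_N=\hat w(z)\min\{1,\hat\mu(z)/\mu(z)\}\ \text{ on } z,\qquad o_N=\sum_cx(c)\,\mu_{\mathcal S}(\cdot|c).$$

**Lemma 1 (Feasibility and optimality on cells).**

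1. $D(w_N)\le C$.
2. $\sum_{c\in\mathcal S_N}\big(\Delta(w_N\mu)(c)\big)_+\to0$.
3. $\mu[w_Nr]-\hat v_N(C)\to0$ and $\liminf_N\hat v_N(C)\ge v(C)$.
4. $\|w_N\mu-o_N\otimes\hat\pi_N\|\to0$.

Lemma 1 does not yet bound $J(\hat\pi_N)$. The flow is controlled only in total over each cell. Without continuity, the true inflow and the assumed outflow could occupy different parts of a cell. When the budget binds, semi-strong convexity excludes this.

**Lemma 2 (Convergence of the weights).** If $v(C)<v(\infty)$, then $w_N$ converges in $L^1(\mu)$ to a weight $w$ with $\Delta(w\mu)\le0$ and $\mu[wr]=v(C)$.

*Proof sketch.* Fix any nearly optimal $V$ from Proposition 3.3(b). By (2), all late $w_N$ are close to $f_*'(A_V/\alpha)$, so the sequence is Cauchy. ∎

Appendix B contains the full proofs of both lemmas.

### 4.2 Analysis of Policy Learning

If $v(C)=v(\infty)$, Lemma 2 is unavailable. We show instead that the learned policy avoids whatever the weights avoid. Write $q_N\lhd p_N$ (*contiguity*) if $p_N(E_N)\to0$ implies $q_N(E_N)\to0$ for every sequence of Borel sets $E_N$.

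For the analysis only, add an action $\bot$ that earns nothing and ends the episode. Define
$$i_N=(1-\gamma)\rho+\gamma(w_N\mu)P,\qquad \kappa_N=\frac{\min\{i_N(c),o_N(c)\}}{i_N(c)}\ \text{ on }c,\qquad u_N=\kappa_Ni_N.$$
Let $\sigma_N$ follow $\hat\pi_N$ with probability $\kappa_N(s)$ and play $\bot$ otherwise. Rewards are nonnegative, so $J(\hat\pi_N)\ge J(\sigma_N)$.

**Lemma 3 (Contiguity).** We have $d^{\sigma_N}\lhd\bar d_N$, where $\bar d_N=w_N\mu+(i_N-u_N)\otimes\delta_\bot$.

This is enough, because optimality without a binding budget only requires avoiding a fixed set of bad actions. Appendix C proves Lemma 3 and the next theorem.

### 4.3 Main Theorem: Universal Consistency

**Theorem 1.** On every instance, almost surely, for all $C>0$,
$$\hat v_N(C)\to v(C)\qquad\text{and}\qquad\liminf_NJ(\hat\pi_N^C)\ \ge\ v(C).$$
Hence $\liminf_NJ(\hat\pi_N^C)\ge J(\pi)$ for every $\pi$ with $C^\pi\le C$. If an optimal policy is within the budget, then $J(\hat\pi_N^C)\to J^*$ almost surely.

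The guarantee also applies to comparators that are only partly covered. Take $f(t)=t^2/2$ and $C=B/2$, and apply Proposition 3.2 to $w\mu=d^\pi\wedge B\mu$. For *every* policy $\pi$, this gives
$$\liminf_NJ(\hat\pi_N^C)\ge J(\pi)-H\,\|(d^\pi-B\mu)^+\|.$$

### 4.4 The Price of Unknown Coverage

One might hope to remove the budget by letting $C$ grow slowly with $N$. The next theorem rules out this and every other method. In the negative statements below, $\mathcal S$ is uncountable, $\mathcal A$ is countable with $|\mathcal A|\ge2$, and $\gamma$ is arbitrary. The hard instances have deterministic transitions, and $\mu$ is the occupancy of a behavior policy.

**Theorem 2 (Achievable guarantees).** Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$.

(a) If (3) holds, Algorithm 3 satisfies $\liminf_NJ(\hat\pi_N)\ge g(v(\infty))$ almost surely on every instance. On covered instances the right side is $g(J^*)$.

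(b) If (3) fails and $\mathcal A$ is infinite, every learner has $\liminf_N\mathbb EJ(\hat\pi_N)<g(J^*)$ on some covered instance.

**Corollary 1 (The constant $1/e$).** The quantity
$$\inf_{\text{learners}}\ \sup_{\text{covered instances}}\ \limsup_N\ \mathbb E\,[J^*-J(\hat\pi_N)]$$
equals $1/e$ if $\mathcal A$ is infinite. If $\mathcal A$ is finite, it lies between $(1-1/|\mathcal A|)^{|\mathcal A|}\ge1/4$ and $1/e$.

A learner that tries to adapt can fail even on optimal demonstrations.

**Corollary 2 (Failure on expert data).** Suppose a learner is consistent on every covered instance in which one fixed action is optimal at all states. Then for each $\epsilon\in(0,1)$ there is an instance with $\mu=d^{\pi^*}$, $J^*\ge1-\epsilon$ and $\liminf_N\mathbb EJ(\hat\pi_N)\le\epsilon$.

Finally, we identify which knowledge of coverage is enough. Let $\psi:[1,\infty)\to[0,1]$ be nonincreasing. Call $\pi$ *$\psi$-covered* if $\|(d^\pi-t\mu)^+\|\le\psi(t)$ for all $t\ge1$.

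**Theorem 3 (Characterization).** Some learner is consistent on all instances with a $\psi$-covered optimal policy if and only if $\psi(t)\to0$ as $t\to\infty$. The condition remains necessary if only covered instances are considered.

The results of this subsection are proved in Appendix D.

## 5 Conclusions

Offline RL needs no structural assumption to be consistent, but it does need quantitative knowledge of coverage. With that knowledge, $V$-learning and weighted maximum likelihood suffice. Without it, a constant loss is unavoidable.

Our guarantees are asymptotic, as they must be: no distribution-free rate exists even for classification (Devroye, 1982). We leave open dependent data, average rewards, and the exact constant in Corollary 1 for finite action sets.

## A Missing Proofs for Propositions in Section 3

### A.1 Proof of Proposition 3.1

Let $P^\pi$ be the state transition kernel of $\pi$. The map $\xi\mapsto d_{\mathcal S}\wedge((1-\gamma)\rho+\gamma\xi P^\pi)$ is a $\gamma$-contraction on finite nonnegative measures. Let $\xi$ be its fixed point, and put $d'=\xi\otimes\pi\le d$.

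The inequality $\xi\le(1-\gamma)\rho+\gamma\xi P^\pi$ says that $d'$ is a subflow. Iterating it gives $d'\le d^\pi$. Moreover,
$$d_{\mathcal S}-\xi=\big(\Delta(d)+\gamma(d_{\mathcal S}-\xi)P^\pi\big)^+.$$
Taking total masses yields $\|d-d'\|\le\mathrm{viol}(d)+\gamma\|d-d'\|$. The last claim follows from $0\le r\le1$. ∎

### A.2 Proof of Proposition 3.2

Monotonicity is clear, and concavity follows from the convexity of $D$ and of the set of subflows.

Let $d_0$ be a subflow and $0\le d\le d_0$. Then $\Delta(d)\le\gamma(d_0-d)P$. Since $1+\gamma H=H$, Proposition 3.1 gives a subflow $d'\le d$ with
$$d'[r]\ge d_0[r]-H\|d_0-d\|.$$
Because $f$ is nondecreasing, the choice $d_0=d^\pi$, $d=w\mu$ proves the last claim. The choice $d_0=w\mu$, $d=(w\wedge T)\mu$ with $T\to\infty$ proves $v(C)\to v(\infty)$. ∎

### A.3 Proof of Proposition 3.3

For (a), expand $F$ and use $\mu[wA_V]=\mu[wr]-\Delta(w\mu)[V]-(1-\gamma)\rho[V]$.

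For (b), let $\alpha$ be a supergradient of $v$ at $C$. It is positive, since otherwise $v(\infty)\le v(C)$. Every subflow $w'\mu$ with $D(w')<\infty$ satisfies
$$\mu[w'r]\le v(D(w'))\le v(C)+\alpha(D(w')-C).$$
Apply this to the repair of $w\mu$ from Proposition 3.1. For every bounded $w\ge0$, we obtain
$$\mu[wr]-H\,\mathrm{viol}(w\mu)+\alpha(C-D(w))\le v(C).\tag{4}$$

Now consider
$$\ell(w,V)=\mu[wr]-\Delta(w\mu)[V]+\alpha(C-D(w))$$
for $0\le w\le f_*'(H/\alpha)$ and $0\le V\le H$. Since $|A_V|\le H$, the weight $f_*'(A_V/\alpha)$ is admissible, and (2) gives $\max_w\ell=L(V,\alpha)$. By the Hahn decomposition, $\inf_V\ell$ is the left side of (4).

We use the minimax theorem of Fan (1953). It gives $\inf_V\max_w\ell=\max_w\inf_V\ell$ whenever $\ell$ is concave and upper semicontinuous in $w$ on a compact convex set, and convex in $V$ on a convex set. Here the weights form a weakly compact convex subset of $L^2(\mu)$. On this set $\ell$ is concave and norm continuous, hence weakly upper semicontinuous. It is affine in $V$. The theorem and (4) prove (b). ∎

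## B Proof for $V$-Learning

Put $\omega(T)=CT/f(T)$, which tends to zero. Since $f(t)/t$ is nondecreasing, any measure $\nu\ge0$ and function $h\ge0$ satisfy
$$\nu[f(h)]\le C\quad\Longrightarrow\quad\nu[h\,\mathbb 1\{h>T\}]\le\omega(T).\tag{5}$$

### B.1 Key Lemmas

**Lemma 4 (The empirical program).** The minimum in Algorithm 1 is attained. The weight $\hat w$ is feasible for the empirical version of (1), and its value $\hat v_N(C)$ is within $C/N$ of the optimum.

*Proof.* Replace $V$ by $V\wedge H$. This makes the advantage nonpositive where $V(c)\ge H$, and does not raise it elsewhere. So it does not increase $\hat L$. Since also $\hat L\ge\alpha C$, a minimizer exists by compactness.

At $(\hat V,\hat\alpha)$ we have $\partial\hat L/\partial V(c)=-\hat\Delta(x)(c)$ and $\partial\hat L/\partial\alpha=C-\hat D(\hat w)$. First-order optimality gives
$$\hat\Delta(x)\le0,\qquad\hat\Delta(x)[\hat V]=0,\qquad0\le\hat\alpha\,(C-\hat D(\hat w))\le C/N.$$
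In the empirical model, (2) then yields $\hat L(\hat V,\hat\alpha)-\hat v_N(C)\le C/N$. The same identity shows that $\hat L(\hat V,\hat\alpha)$ is at least the value of any feasible weight. ∎

Define the *aggregated model* by $\mu(z)$, $\rho(c)$, and the $\mu$-averages $\bar P(c'|z)$ and $\bar r(z)$ over $z$. If $w$ is constant on cells, the vector $(w(z)\mu(z))_z$ has residual $(\Delta(w\mu)(c))_c$ and value $\mu[wr]$ in this model. Let
$$\epsilon_N=\sum_{z,c'}|\hat\mu(z)\hat P(c'|z)-\mu(z)\bar P(c'|z)|+\sum_z|\hat\mu(z)\hat r(z)-\mu(z)\bar r(z)|+\sum_c|\hat\rho(c)-\rho(c)|.$$

Each sum is the $\ell_1$ error of an average of i.i.d. vectors of $\ell_1$ norm at most one. By Cauchy–Schwarz, its mean is at most $(|\mathcal S_N|^2|\mathcal A_N|/N)^{1/2}$. Changing one sample moves it by at most $2/N$. McDiarmid's inequality and the Borel–Cantelli lemma give $\epsilon_N\to0$ almost surely. Also, almost surely no $\mu$-null cell is ever observed.

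We work on this event from now on. It does not depend on $C$. Note that the first sum dominates $\sum_z|\hat\mu(z)-\mu(z)|$.

**Lemma 5 (Transfer between the models).** Let $\mu^\circ$ be $\mu$ or $\hat\mu$. Let $h_N\ge0$ be constant on cells, with $\mu^\circ[f(h_N)]\le C$. Put $y(z)=h_N(z)\min\{\mu(z),\hat\mu(z)\}$. Then:

(a) $D(y/\mu)\le C$ and $\hat D(y/\hat\mu)\le C$.

(b) $\sum_z|h_N(z)\mu^\circ(z)-y(z)|\to0$.

(c) The residuals of $y$ in the empirical and aggregated models differ by $o(1)$ in $\ell_1$. Its values in the two models also differ by $o(1)$.

*Proof.* Part (a) follows from $f(\theta t)\le\theta f(t)$ for $\theta\in[0,1]$. For the rest, split the cells according to whether $h_N\le T$, and use (5). The sum in (b) is at most $T\epsilon_N+\omega(T)$. Similarly,
$$\sum_zy(z)\Big(\|\hat P(\cdot|z)-\bar P(\cdot|z)\|_1+|\hat r(z)-\bar r(z)|\Big)\le3T\epsilon_N+3\omega(T).$$
The initial laws differ by at most $\epsilon_N$. Let $N\to\infty$ and then $T\to\infty$. ∎

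### B.2 Proof of Lemma 1

Apply Lemma 5 with $h_N=\hat w$ and $\mu^\circ=\hat\mu$, so that $y(z)=w_N(z)\mu(z)$. Together with Lemma 4, this proves items 1 and 2 and the first half of item 3.

For the second half, let $w$ be feasible in (1), and let $h_N$ be its $\mu$-average on each cell. Jensen's inequality gives $D(h_N)\le C$. Martingale convergence gives $h_N\to w$ in $L^1(\mu)$, so $\mathrm{viol}(h_N\mu)\to0$.

Lemma 5 with $\mu^\circ=\mu$ now gives a vector within the empirical budget. It has empirical violation $o(1)$ and empirical value $\mu[wr]+o(1)$. Proposition 3.1, applied in the empirical model, makes it feasible at a cost of $o(1)$. Lemma 4 then yields $\liminf_N\hat v_N(C)\ge\mu[wr]$.

For item 4, let $m=\mu_{\mathcal S}\otimes\lambda$, and let $b_N$ be the $m$-average of $b$ on each cell. Then $b_N\to b$ in $L^1(m)$. We have $o_N\otimes\hat\pi_N=\sum_zx(z)\,m(\cdot|z)$. By Lemma 5(b), this is within $o(1)$ of
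$$\sum_zw_N(z)\mu(z)\,m(\cdot|z)=w_Nb_N\,m.$$
Finally, (5) gives $\|w_Nb_Nm-w_Nb\,m\|\le T\|b_N-b\|_{L^1(m)}+2\omega(T)$. Let $N\to\infty$ and then $T\to\infty$. ∎

### B.3 Proof of Lemma 2

We first pass from cells to fixed test functions. The following lemma holds whether or not the budget binds.

**Lemma 6.** For every bounded Borel $V$, we have $u_N[V]-o_N[V]\to0$. If $V\ge0$, then $\limsup_N\Delta(w_N\mu)[V]\le0$.

*Proof.* Let $\nu=\mu_{\mathcal S}+\rho+\mu P$. By (5) and Lemma 1, for $T\ge1$ and uniformly over Borel sets $E$,
$$u_N(E)\le i_N(E)\le T\nu(E)+\omega(T),\qquad o_N(E)\le T\nu(E)+\omega(T)+o(1).\tag{6}$$

Fix $E$ and $\delta>0$. The unions of cells form an algebra that generates the Borel sets. So some $E'$ is a union of cells for all large $N$ and satisfies $\nu(E\triangle E')\le\delta$. By items 2 and 4 of Lemma 1,
$$|u_N(E')-o_N(E')|\le\sum_c(o_N(c)-i_N(c))_+\to0.$$
Hence $\limsup_N|u_N(E)-o_N(E)|\le2T\delta+2\omega(T)$. Let $\delta\to0$ and then $T\to\infty$.

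The masses are bounded by (6), so uniform approximation extends the limit from indicators to bounded $V$. For $V\ge0$,
$$\Delta(w_N\mu)[V]=o_N[V]-i_N[V]+o(1)\le o_N[V]-u_N[V]+o(1)=o(1).\qquad∎$$

*Proof of Lemma 2.* Take $\alpha$ from Proposition 3.3(b). Given $\delta>0$, choose $0\le V\le H$ with $L(V,\alpha)\le v(C)+\delta$. By (2), Lemma 1 and Lemma 6,
$$\mu[w_Nr]+\alpha\,\mu[F(w_N,A_V/\alpha)]\le v(C)+\delta+o(1).$$
We know that $\liminf_N\mu[w_Nr]\ge v(C)$. Therefore
$$\limsup_N\mu[F(w_N,A_V/\alpha)]\le\delta/\alpha.$$
Since $F\ge0$ and $\delta$ is arbitrary, also $\mu[w_Nr]\to v(C)$.

For $\epsilon>0$, let
$$\eta(\epsilon)=\min\{F(t,y):\ |y|\le H/\alpha,\ t\ge0,\ |t-f_*'(y)|=\epsilon\}.$$
This is positive by compactness, and it does not depend on $V$ or $\delta$. Convexity of $F(\cdot,y)$ gives
$$|t-f_*'(y)|\le\epsilon+\epsilon F(t,y)/\eta(\epsilon)\qquad\text{for }t\ge0,\ |y|\le H/\alpha.$$
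With $\delta=\alpha\eta(\epsilon)$, we obtain
$$\limsup_N\|w_N-f_*'(A_V/\alpha)\|_{L^1(\mu)}\le2\epsilon.$$
Thus $(w_N)$ is Cauchy in $L^1(\mu)$. Its limit gives a subflow by Lemma 6. ∎

## C Proof for Policy Learning

### C.1 Proof of Lemma 3

We use one elementary rule. Suppose $q_N\lhd p_N$, the masses of $q_N$ are bounded, and $K_N$ are sub-Markov kernels. Then $q_NK_N\lhd p_NK_N$. Indeed, let $h_N=K_N(\cdot,E_N)$ with $p_N[h_N]\to0$. For each $\delta>0$ we have $p_N(h_N>\delta)\to0$, so $q_N[h_N]\le\delta\|q_N\|+o(1)$.

*Step 1: $u_N\lhd\mu_{\mathcal S}$.* Let $\nu$ be as in (6). The Lebesgue decomposition gives a $\mu_{\mathcal S}$-null set $E_0$ outside which $\nu\ll\mu_{\mathcal S}$. Since $o_N(E_0)=0$, Lemma 6 gives $u_N(E_0)\to0$. If $\mu_{\mathcal S}(E_N)\to0$, then $\nu(E_N\setminus E_0)\to0$. By (6), $u_N(E_N\setminus E_0)\to0$ as well.

*Step 2: $u_N\lhd o_N$.* Suppose $o_N(E_N)\to0$, and fix $\delta>0$. Let $\Lambda_N$ be the union of the cells with $o_N(c)\le\delta\mu_{\mathcal S}(c)$. Since $u_N(c)\le o_N(c)$ on every cell, $u_N(\Lambda_N)\le\delta$. Outside $\Lambda_N$ we have $o_N\ge\delta\mu_{\mathcal S}$, so $\mu_{\mathcal S}(E_N\setminus\Lambda_N)\to0$. Step 1 gives $\limsup_Nu_N(E_N)\le\delta$.

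*Step 3: induction on time.* Let $q_{N,t}$ be the sub-probability law of $s_t$ under $\sigma_N$. We have $q_{N,0}=\rho\lhd i_N$. Suppose $q_{N,t}\lhd i_N$. The rule above, Step 2 and item 4 of Lemma 1 give
$$(\kappa_Nq_{N,t})\otimes\hat\pi_N\ \lhd\ u_N\otimes\hat\pi_N\ \lhd\ o_N\otimes\hat\pi_N\ \lhd\ w_N\mu,$$
and also $(1-\kappa_N)q_{N,t}\lhd i_N-u_N$. So the law of $(s_t,a_t)$ is contiguous to $\bar d_N$.

If $\gamma>0$, applying $P$ gives $q_{N,t+1}\lhd(w_N\mu)P\le i_N/\gamma$, which continues the induction. If $\gamma=0$, only $t=0$ matters. Summing over $t$ by dominated convergence completes the proof. ∎

### C.2 Proof of Theorem 1

*Case 1: $v(C)<v(\infty)$.* By Lemmas 1 and 2, $\hat v_N(C)\to v(C)$, and $o_N\otimes\hat\pi_N$ converges in norm to a subflow of value $v(C)$. Its violation therefore tends to zero. Proposition 3.1 gives $\liminf_NJ(\hat\pi_N)\ge v(C)$.

*Case 2: $v(C)=v(\infty)$.* It suffices to prove both claims along a further subsequence of an arbitrary subsequence. By (5), the $w_N$ are uniformly integrable. By the Dunford–Pettis theorem we may assume that $w_N\to w$ weakly in $L^1(\mu)$.

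Lemma 6 shows that $d=w\mu$ is a subflow, so $d[r]\le v(\infty)$. Lemma 1 then gives
$$\lim_N\hat v_N(C)=d[r]=v(\infty).$$

Let $i=(1-\gamma)\rho+\gamma\,dP$, and disintegrate $d+(i-d_{\mathcal S})\otimes\delta_\bot$ as $i\otimes\sigma$. Since $i=(1-\gamma)\rho+\gamma\,iP^\sigma$, this measure is the occupancy $d^\sigma$. Thus $J(\sigma)=v(\infty)$.

Let $V^\sigma\in[0,H]$ be the value function of $\sigma$. Let $A=A_{V^\sigma}$, with $A(s,\bot)=-V^\sigma(s)$. Then $|A|\le H$ and $\int A(s,a)\,\sigma(da|s)=0$. The flow equation gives the performance difference identity
$$J(\sigma')-J(\sigma)=d^{\sigma'}[A]\quad\text{for every policy }\sigma'.\tag{7}$$

We claim that $Z=\{A\ne0\}$ is $d^\sigma$-null. Consider the policy $\sigma'=(1+A/(2H))\,\sigma$. Its density relative to $\sigma$ lies in $[1/2,3/2]$, so $d^{\sigma'}$ and $d^\sigma$ have the same null sets. The restriction of $d^{\sigma'}$ to $\mathcal S\times\mathcal A$ is therefore a subflow that is absolutely continuous with respect to $\mu$. Hence $J(\sigma')\le v(\infty)=J(\sigma)$, and (7) gives
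$$0\ge d^{\sigma'}[A]=\frac1{2H}\,(d^{\sigma'}_{\mathcal S}\otimes\sigma)[A^2].$$
This proves the claim.

By weak convergence, $w_N\mu\to d$ and $i_N\to i$ on every fixed Borel set. By Lemmas 1 and 6, $u_N\to d_{\mathcal S}$ in the same sense. Hence $\bar d_N(Z)\to d^\sigma(Z)=0$, and Lemma 3 gives $d^{\sigma_N}(Z)\to0$. Using (7) again,
$$J(\hat\pi_N)\ge J(\sigma_N)\ge J(\sigma)-H\,d^{\sigma_N}(Z)\to v(C).$$

In both cases, $C^\pi\le C$ implies $v(C)\ge J(\pi)$, since $d^\pi$ is then feasible in (1). ∎

## D Proofs for Unknown Coverage

### D.1 Proof of Theorem 2(a)

Work on the event of Theorem 1, and fix $\tau<v(\infty)$. Choose an integer $C_0$ with $v(C_0)>\tau$. For large $N$ we have $C_N(\tau)\le C_0$ and $\hat v_N(C_N(\tau))>\tau$.

For each of the finitely many $C\le C_0$, Theorem 1 gives $\liminf_N(J(\hat\pi_N^C)-\hat v_N(C))\ge0$. Hence $\liminf_NJ(\hat\pi_N^{C_N(\tau)})\ge\tau$. By Fatou's lemma,
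$$\liminf_NJ(\hat\pi_N)\ge\int_{(0,v(\infty))}\tau\,\frac{dg(\tau)}\tau=g(v(\infty)).$$
Proposition 3.1 gives $v(\infty)\le J^*$, with equality on covered instances. ∎

### D.2 The Hard Instances

Fix $K\ge1$, actions $0,\dots,K$, and levels $0<\theta_0<\dots<\theta_K\le1$. By the Borel isomorphism theorem, we may take $\mathcal S$ to be $[0,1]$ together with absorbing states $\langle0\rangle,\dots,\langle K\rangle,\langle\varnothing\rangle$. Under every action, $\langle a\rangle$ pays $\theta_a$ and $\langle\varnothing\rangle$ pays zero. The initial law is uniform on $[0,1]$.

An instance is indexed by a Borel function $p=(p_1,\dots,p_K):[0,1]\to[0,1]^K$.

- Action $a$ is *live* at $s\in[0,1]$ if $a=0$, or if $1\le a\le K$ and $p_a(s)>0$.
- A live action $a$ pays $\theta_a$ and leads to $\langle a\rangle$. Any other action pays zero and leads to $\langle\varnothing\rangle$.
- The behavior policy $b_p$ plays $a\in\{1,\dots,K\}$ with probability $p_a(s)/K$, and plays $0$ otherwise. At absorbing states it plays $0$. The law $\mu$ is its occupancy.

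The value of a policy is thus its expected first reward.

Say that $p$ has *type* $j\in\{0,\dots,K\}$ if $p_a$ is bounded away from zero for $1\le a\le j$, and is $\{0,1\}$-valued for $a>j$. Such an instance has $J^*\ge\theta_j$. It is covered, because the largest live action is optimal and its behavior probability is bounded away from zero.

**Lemma 7 (Reduction to a finite game).** Suppose a learner satisfies $\liminf_N\mathbb EJ(\hat\pi_N)\ge h_j$ on every instance of type $j$, for each $j$. Then there are $q_0,\dots,q_K\ge0$ with $\sum_aq_a\le1$ and
$$\sum_{a\le j}\theta_aq_a\ge h_j\qquad\text{for all }j.\tag{8}$$

*Proof.* Let $\mathcal K_0$ be the set of all $p$, modulo null sets, with the weak-$*$ topology of $L^\infty$. It is compact and metrizable. Let $q_{N,a}(p)$ be the probability that the first action of $\hat\pi_N$ is $a$, averaged over the data and the initial state.

*Step 1: $q_{N,a}$ is continuous.* A logged transition can be generated from a pair $(s,a)\sim b_p(a|s)\,ds$ without knowing $p$. Output $(s,a,\theta_a,\langle a\rangle)$ with probability $1-\gamma$, and $(\langle a\rangle,0,\theta_a,\langle a\rangle)$ otherwise. Therefore
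$$q_{N,a}(p)=\sum_{a_1,\dots,a_N}\int\Phi_{N,a}(s_1,a_1,\dots,s_N,a_N)\prod_{n=1}^Nb_p(a_n|s_n)\,ds_1\cdots ds_N,$$
where $\Phi_{N,a}\in[0,1]$ is measurable and does not depend on $p$.

Each factor is affine in $p$ and involves its own variable. The integral is therefore continuous in $p$ when $\Phi_{N,a}$ is a product of one-variable functions. Such products span a dense subspace of $L^1([0,1]^N)$, and the factors are bounded by one. Continuity follows in general.

*Step 2: nested open sets.* Fix $\epsilon>0$. Put
$$G_{N,j}=\sum_{a\le j}\theta_aq_{N,a},\qquad O_{-1}=\Big\{p\in\mathcal K_0:\ \sum_a\textstyle\int p_a<\epsilon\Big\}.$$
We will choose $\delta_1,\dots,\delta_K\in(0,1)$, which define compact sets
$$\mathcal K_j=\{p\in\mathcal K_0:\ p_a\ge\delta_a\text{ for }1\le a\le j\}.$$
For $j=0,\dots,K$, we construct an integer $N_j$ and a nonempty set $O_j\subseteq O_{j-1}$, open in $\mathcal K_j$, such that
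$$G_{N,j}(p)\ge h_j-2\epsilon\qquad\text{for all }p\in O_j\text{ and }N\ge N_j.\tag{9}$$

For $j=0$, let $U=O_{-1}$. For $j\ge1$, take any $p\in O_{j-1}$ and replace $p_j$ by $\max\{p_j,\delta_j\}$. If $\delta_j$ is small, the result is still in $O_{j-1}$. So $U=O_{j-1}\cap\mathcal K_j$ is nonempty and open in $\mathcal K_j$.

Let $T_j$ be the set of points of type $j$ in $\mathcal K_j$. It is the zero set of the nonnegative upper semicontinuous function $\sum_{a>j}\int p_a(1-p_a)$, so it is a $G_\delta$ set. It is dense, since each $p_a$ is a weak-$*$ limit of indicators with the same averages on finer and finer dyadic intervals. By Baire's theorem, $T_j\cap U$ is not meager in $U$.

For $p\in T_j\cap U$, the actions $a>j$ are live only on a set of measure less than $\epsilon$. Hence $\mathbb EJ(\hat\pi_N)\le G_{N,j}(p)+\epsilon$. By hypothesis, $T_j\cap U$ is then contained in the union of the sets
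$$\{p\in U:\ G_{N,j}(p)\ge h_j-2\epsilon\text{ for all }N\ge n\},\qquad n\ge1.$$
These sets are closed in $U$ by Step 1, so one of them has nonempty interior. Let $O_j$ be that interior and $N_j$ its index.

*Step 3: conclusion.* Take $p\in O_K$ and $N=\max_jN_j$. By (9), the vector $(q_{N,a}(p))_{a\le K}$ satisfies every inequality in (8) up to $2\epsilon$. Let $\epsilon\to0$ and pass to a convergent subsequence of these vectors. ∎

Write $G_j=\sum_{a\le j}\theta_aq_a$. Summation by parts gives
$$\sum_aq_a=\sum_{j<K}G_j\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)+\frac{G_K}{\theta_K}.$$
All coefficients are positive, so (8) implies
$$\frac{h_0}{\theta_0}+\sum_{j=1}^K\frac{h_j-h_{j-1}}{\theta_j}\le1.\tag{10}$$

### D.3 Proofs of Theorem 2(b) and the Corollaries

*Proof of Theorem 2(b).* Suppose a learner achieves $\liminf_N\mathbb EJ(\hat\pi_N)\ge g(J^*)$ on all covered instances. Then (10) holds with $h_j=g(\theta_j)$ for every partition of every interval $[\theta_0,1]$. Refining the partition gives $\int_{\theta_0}^1dg(\tau)/\tau\le1$. Letting $\theta_0\to0$ gives (3). ∎

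*Proof of Corollary 1.* The function $g(\tau)=(\tau-1/e)_+$ satisfies (3), which gives the upper bound.

For the lower bound, suppose a learner has asymptotic suboptimality at most $\zeta$ on all covered instances. Take $\beta=K/(K+1)$, $\theta_j=\beta^{K-j}$ and $h_j=\theta_j-\zeta$. Then (10) reads $1-\zeta/\beta^K+K(1-\beta)\le1$. Thus
$$\zeta\ge\Big(\frac K{K+1}\Big)^{K+1}.$$
Take $K=|\mathcal A|-1$ if $\mathcal A$ is finite, and let $K\to\infty$ otherwise. ∎

*Proof of Corollary 2.* Take $K=1$, $\theta_0=1-\epsilon$ and $\theta_1=1$. On instances of type 1, action $1$ is optimal everywhere, so we may take $h_1=1$. Let $h_0$ be the infimum of $\liminf_N\mathbb EJ(\hat\pi_N)$ over instances of type 0.

By (8), $\theta_0q_0+q_1\ge1$, which forces $q_0=0$. Hence $h_0\le\theta_0q_0=0$. On every instance of type 0, the behavior policy plays the largest live action. So $\mu=d^{\pi^*}$ and $J^*\ge1-\epsilon$. ∎

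### D.4 Proof of Theorem 3

Suppose $\psi(t)\to0$. Choose $1\le t_1<t_2<\cdots\to\infty$ with $\psi(t_n)\le2^{-n}$. Put $\varphi(t)=\sqrt{1+t^2}-1$ and
$$f(t)=\varphi(t)+\sum_{n\ge1}\varphi\big((t-t_n)_+\big).$$
This function meets the conditions of Section 2.

If $\pi$ is $\psi$-covered, the singular part of $d^\pi$ has mass at most $\inf_t\psi(t)=0$. So $d^\pi=w\mu$, with $\mu[(w-t)_+]\le\psi(t)$. Since $\varphi(t)\le t$,
$$C^\pi\le1+\sum_{n\ge1}2^{-n}=2.$$
Theorem 1 with this $f$ and $C=2$ gives a consistent learner.

Conversely, suppose $\psi(t)\to\psi_\infty>0$. Modify the instances of Section D.2 to start at $\langle\varnothing\rangle$ with probability $1-\psi_\infty$. Take the optimal policy that plays $0$ at absorbing states. Its occupancy shares a component of mass $1-\psi_\infty$ with $\mu$. Therefore $\|(d^{\pi^*}-t\mu)^+\|\le\psi_\infty\le\psi(t)$ for all $t\ge1$. Instances of each type also remain covered.

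Data from a modified instance can be simulated from the original data, and all values are multiplied by $\psi_\infty$. The proof of Corollary 1 with $K=1$ shows that every learner has worst-case asymptotic suboptimality at least $\psi_\infty/4$ on the modified instances. ∎
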